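\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}\newcommand{\rr}{\mathbb R}
\newcommand{\BS}{\mathbb S}\newcommand{\BL}{\mathbb L}
\newcommand{\CF}{\mathcal F}\newcommand{\CU}{\mathcal U}
\newcommand{\CH}{\mathcal H}\newcommand{\CM}{\mathcal M}
\newcommand{\CL}{\mathcal L}\newcommand{\CW}{\mathcal W}
\newcommand{\e}{\varepsilon}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Maximum principles with Borel sensors]{Maximum principles for partially
observed stochastic partial differential equations with Borel sensors}
\author{Claude}
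\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 93E11, 60H15, 60H07}
\keywords{Partial observation, stochastic maximum principle, discontinuous
sensor, backward stochastic partial differential equation, quasiderivative}

\begin{abstract}
We study optimal control of a stochastic partial differential equation observed
in independent white noise. The sensor is a smooth bounded function of the state
plus an arbitrary bounded Borel function of finitely many spatial averages. The
state noise must be uniformly elliptic in one direction per average. With two or
more averages, its coefficient must also be bounded or act on them independently
of the state. Otherwise it may be multiplicative, controlled and degenerate, and
the coefficients need only one derivative. We show that the adjoint processes of
smoothed sensors converge to a limit that does not depend on the smoothing. For
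convex control domains this gives the gradient formula and the maximum principle
of Bao, Cao and Qian with no derivative of the Borel part. For arbitrary domains
we obtain a global principle, provided the diffusion coefficient is bounded and
its values at different controls differ by a smooth bounded factor. Without
ellipticity, the gradient formula can fail at an optimal control for sensors of
any H\"older exponent below one.
\end{abstract}
\maketitle

\section{Introduction}
Let $T>0$, and let $H$, $E$, $U$ be separable Hilbert spaces. We consider the
controlled stochastic partial differential equation (SPDE)
\begin{equation}\label{sde}
dX_t=[AX_t+F(X_t,u_t)]\,dt+G(X_t,u_t)\,dW_t
\end{equation}
in $H$, where $W$ is a cylindrical Wiener process on $E$ and $G$ is
Hilbert--Schmidt. Noise with nuclear covariance $\mathcal Q$ is included by
replacing $G$ with $G\mathcal Q^{1/2}$. The controller sees only the
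$\rr^d$-valued process
\begin{equation}\label{Y}
dY_t=h(X_t)\,dt+dB_t,\qquad Y_0=0 .
\end{equation}

Many instruments do not respond smoothly to the state. A station in a lake may
record whether the local mean of a pollutant exceeds a limit, or round that mean
to a few digits. We therefore take
\begin{equation}\label{h}
h(x)=h_0(x)+\eta(\Sigma x),\qquad
\Sigma x=(\qv{x,\sigma_1},\dots,\qv{x,\sigma_m}),
\end{equation}
where $h_0$ is smooth and $\eta:\rr^m\to\rr^d$ is only bounded and Borel.

As usual, the problem is posed under a reference probability $\PP$. Under $\PP$,
the initial state $X_0$, the noise $W$ and the Brownian motion $Y$ are
independent, and $X_0$ has moments of all orders. Let $\CF_t$ be their augmented
filtration and $\CF^Y_t$ that of $Y$. Put
\[
M_t=\exp\Big\{\int_0^t\qv{h(X_s),dY_s}-\frac12\int_0^t|h(X_s)|^2ds\Big\},
\qquad d\QQ=M_T\,d\PP .
\]
Then $B$, defined by \eqref{Y}, is a $\QQ$-Brownian motion independent of $W$.
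Given $\CU\subset U$, let $\CU_{ad}$ consist of the $\CF^Y$-progressive
$\CU$-valued processes with $\sup_t\EE|u_t|^p<\infty$ for all $p$. Here
$\EE=\EE^\PP$.

\medskip\noindent\textbf{Problem}: minimize over $u\in\CU_{ad}$ the cost
\[
J(u)=\EE^\QQ\Big[\int_0^TL(X_t,u_t)\,dt+\Phi(X_T)\Big].
\]

Li and Tang \cite{LT95} and Tang \cite{Tan98} derived stochastic maximum
principles (SMP) for such problems in finite dimensions by adjoining $M$ to the
state. Combining this with the method of Bensoussan \cite{Ben83}, Bao, Cao and
Qian \cite[Theorem 2.3]{BCQ} obtained an SMP and a gradient formula for
\eqref{sde}--\eqref{Y} with convex $\CU$. Their hypotheses ask only that $h$ be
bounded and continuous, but their adjoint equation contains $\nabla h$. Later,
Cao, Qian and Yin \cite{CQY} treated nonconvex domains and correlated noise, Wu
and Yang \cite{WY} treated nonconvex domains with infinite-dimensional
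observations, and Qian, Yin, Cao and Zhang \cite{QYCZ} added jumps and recursive
costs. To our knowledge, all of these results differentiate the sensor.

Rough coefficients have been handled in finite dimensions. For a uniformly
elliptic state one can control the Zakai equation in $L^2(\rr^n)$, where $h$ acts
by multiplication; see \cite{Ben83b,Zho93}. That approach needs a Lebesgue
density for the filter. Under full observation, Menoukeu-Pamen and Tangpi
\cite{MT} proved an SMP for measurable drifts by using local time.

This paper has three contributions. First, Theorem \ref{thm:SMP} extends the
theorem of \cite{BCQ}, which is the case $m=0$, to every sensor \eqref{h}. The
added hypothesis (H5) asks for ellipticity in $m$ directions only, together with
a boundedness condition when $m\ge2$. Both adjoint processes $Q$ and $q_1$ are
constructed, so the control may enter the diffusion. No second derivative of any
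coefficient is used. Second, Theorem \ref{thm:global} removes the convexity of
$\CU$ when $G$ is bounded and satisfies a factorization condition. Third,
Example \ref{ex} shows that (H5) cannot be omitted, even for H\"older continuous
sensors.

The main difficulty is the term $\nabla\eta^*c_2$ in the adjoint equation, a
distribution multiplied by a process that is only square integrable in time. We
integrate it by parts along perturbations of $W$ made of a Girsanov shift and a
rotation. Shifts go back to Bismut \cite{Bis81}. Shifts combined with rotations
are Krylov's quasiderivatives \cite{Kry04}, applied to backward equations in
\cite{DTW}; rotations governed by a connection appear in Driver \cite{Dri92}.
The new step is to choose the perturbations so that their effect on $\Sigma X$ is
a \emph{symmetric positive definite} matrix, and to use that matrix as the metric
in the energy estimate. The integration by parts then needs no inverse matrix,
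and hence no second derivatives.

Section \ref{sec:pre} states the assumptions and results. Section \ref{sec:ibp}
proves the integration by parts formula and constructs the perturbations.
Sections \ref{sec:proof} and \ref{sec:global} prove the two theorems, and Section
\ref{sec:ex} gives the counterexample.

\section{Preliminaries and main results}\label{sec:pre}
\subsection{Notation and assumptions}
Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of separable
Hilbert spaces. We write $\qv{\cdot,\cdot}$ for inner products and dualities, and
$\CL_2$ for Hilbert--Schmidt operators. A map is of class $\mathcal G^1$ if it is
continuous and has a strongly continuous G\^ateaux derivative. Subscripts $x,u$
denote derivatives, and omitted arguments are $(X_t,u_t)$. The constant $K$ may
change from line to line. We use two classes of progressive processes:
\begin{itemize}
\item $\BS$: those with $\sup_t|\xi_t|\in L^p(\Omega)$ for all $p<\infty$;
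\item $\BL$: those with
$\|\xi\|_{p,2}:=\|(\int_0^T|\xi_t|^2dt)^{1/2}\|_{L^p(\Omega)}<\infty$ for all
$p<\infty$.
\end{itemize}
Convergence and boundedness in these classes refer to each $p$. A family of
controls is \emph{bounded} if $\sup_t\EE|u_t|^p$ is bounded on it for each $p$.

\begin{ass}\label{ass}
The maps $F,G,L$ may also depend on $(t,\omega)$ in an $\CF^Y$-progressive way.
Below, $\gamma$ is a process with $\sup_t\EE|\gamma_t|^p<\infty$ for all $p$.
\begin{itemize}
\item[(H1)] $A\in\CL(V,V')$, and $\qv{-Av,v}+\lambda|v|^2\ge K_1\|v\|_V^2$ for
some $\lambda\ge0$, $K_1>0$.
\item[(H2)] $F:H\times U\to H$ and $G:H\times U\to\CL_2(E,H)$ are of class
$\mathcal G^1$ with uniformly bounded derivatives, and
$|F(0,0)|+|G(0,0)|\le\gamma_t$.
\item[(H3)] $L,\Phi$ are of class $\mathcal G^1$, with $|L(0,0)|\le\gamma_t$,
$|\nabla L|\le\gamma_t+K(|x|+|u|)$ and $|\nabla\Phi|\le K(1+|x|)$.
\item[(H4)] $h$ has the form \eqref{h} with $\sigma_i\in V$. The map $h_0$ is of
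class $\mathcal G^1$ and is bounded together with its derivative. The map $\eta$
is bounded and Borel.
\item[(H5)] There are $\lambda_0>0$ and $e_1,\dots,e_m\in V$ with
$\qv{e_j,\sigma_i}=\delta_{ij}$ such that
\[
|G(x,u)^*y|^2\ge\lambda_0\sum_{j=1}^m\qv{y,e_j}^2,\qquad x,y\in H,\ u\in\CU .
\]
If $m\ge2$, then either $G$ is bounded on $H\times\CU$ or $\Sigma G$ does not
depend on $x$.
\end{itemize}
\end{ass}

For $m=0$, (H5) is void. In general it gives $e_j=Gr_j$ with
$|r_j|\le\lambda_0^{-1/2}$. We take the progressive choice
$r_j=\lim_{\delta\downarrow0}G^*(GG^*+\delta)^{-1}e_j$. Set
\[
Z=\Sigma X,\qquad g_i=G^*\sigma_i,\qquad
\Pi x=x-\sum_j\qv{x,\sigma_j}e_j .
\]
Then $\qv{g_i,r_j}=\delta_{ij}$, $\Sigma\Pi=0$ and $\Pi^*\Sigma^*=0$. Both $\Pi$
and $\Pi^*$ act on $V$, $H$ and $V'$. The operators $\Pi A$ and $\Pi^*A^*$ satisfy
(H1), since their quadratic forms differ from that of $A$ by at most
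$K\|v\|_V|v|$.

We use the standard well-posedness results and $L^p$ estimates for forward and
backward equations with Lipschitz coefficients \cite{LR15,Ben83,EPQ}, and the
differentiability of their solutions in a parameter \cite{FT02}. The free term of
a backward equation may be measured in $L^p(\Omega;L^2(0,T;V'))$ or in
$L^p(\Omega;L^1(0,T;H))$. In particular $X\in\BS$ and $\|X\|_V\in\BL$.

\subsection{A reference example}
Let $H=L^2(0,1)$, $V=H^1_0(0,1)$, and let $A$ be the Dirichlet Laplacian.
Consider
\[
dX=[\Delta X+f(X)+u]\,dt+\mathcal Q^{1/2}dW^0+G_1(X,u)\,dW^1,\qquad
dY=\eta(\Sigma X)\,dt+dB .
\]
Here $f\in C^1(\rr)$ has a bounded derivative and acts pointwise, and $G_1$ is
bounded and satisfies (H2). The covariance $\mathcal Q$ is nuclear, injective and
diagonal in the sine basis. If $\sigma_1,\dots,\sigma_m\in V$ are linearly
independent, the $e_j$ can be chosen as finite sine sums. They lie in the range of
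$\mathcal Q^{1/2}$, so (H5) holds. Thus $\eta$ may be a threshold, a quantizer
with finitely many levels, or the indicator of any Borel set.

\subsection{Stochastic maximum principle}
Define the Hamiltonian
\[
\CH=\qv{F(x,u),Q}+\qv{G(x,u),q_1}+L(x,u)+\qv{h(x),c_2}.
\]
The adjoint equations of \cite{BCQ} are
\begin{align}
dC&=-L\,dt+\qv{c_1,dW}+\qv{c_2,dB},\qquad C_T=\Phi(X_T),\label{C}\\
dQ&=-\big[A^*Q+F_x^*Q+G_x^*q_1+L_x+\nabla h_0^*c_2
+\Sigma^*\nabla\eta(Z)^*c_2\big]dt\label{Q}\\
&\qquad+q_1\,dW+q_2\,dB,\qquad Q_T=\nabla\Phi(X_T).\notag
\end{align}
They are solved under $\PP$, with $dB=dY-h(X)\,dt$. Write $c=(c_1,c_2)$ and
$q=(q_1,q_2)$.

Equation \eqref{C} makes sense for Borel $\eta$, and $J(u)=\EE C_0$. Its solution
is bounded in $\BS\times\BL$ by constants that depend on $\eta$ only through
$\sup|\eta|$. Equation \eqref{Q} makes sense when $\eta$ is \emph{smooth}, by which
we mean $\eta\in C^1_b$. Then $Q\in\BS$ and $\|Q\|_V,q\in\BL$.

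A \emph{regularization} of $\eta$ is a uniformly bounded sequence of smooth
$\eta_n$ converging to $\eta$ almost everywhere. Mollification provides one. A
superscript $n$ marks objects computed with $\eta_n$; note that $X$ does not depend
on $n$. Put
\[
\|(Q,q)\|_*^2=\sup_{0<t\le T}t^{3/4}\EE|Q_t|^2
+\EE\int_0^T\big(\|Q_t\|_V^2+t^{3/4}|q_t|^2\big)dt .
\]

\begin{thm}\label{thm:SMP}
Let (H1)--(H5) hold.
\begin{itemize}
\item[(i)] For each $u\in\CU_{ad}$ there is a unique pair $(Q,q)$ such that
$\|(Q^n-Q,q^n-q)\|_*\to0$ for every regularization. The norm $\|(Q,q)\|_*$ has a
bound that depends on $\eta$ only through $\sup|\eta|$, and $c_1=G^*Q$. For $t>0$,
the integrals $\int_t^T\nabla\eta_n(Z)^*c_2^n\,ds$ converge in $L^2(\Omega)$, and
\eqref{Q} holds on $[t,T]$ with this limit in place of
$\int_t^T\nabla\eta(Z)^*c_2\,ds$.
\item[(ii)] If $\CU$ is convex and $u,v\in\CU_{ad}$, then
$\tau\mapsto J(u+\tau(v-u))$ is continuously differentiable on $[0,1]$. With
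$\nabla_u\CH=F_u^*Q+G_u^*q_1+L_u$,
\begin{equation}\label{grad}
\frac{d}{d\tau}J(u+\tau(v-u))\Big|_{\tau=0}
=\EE^\QQ\int_0^T\qv{\EE^\QQ[\nabla_u\CH\,|\,\CF^Y_t],v_t-u_t}\,dt .
\end{equation}
\item[(iii)] If $\CU$ is convex and $u^\star$ is optimal, then along $u^\star$, for
almost every $(t,\omega)$,
\[
\qv{\EE^\QQ[\nabla_u\CH\,|\,\CF_t^Y],v-u^\star_t}\ge0\qquad\text{for all }v\in\CU .
\]
\end{itemize}
\end{thm}

For nonconvex domains we add the following condition.
\begin{itemize}
\item[(H6)] $F,G,L$ do not depend on $(t,\omega)$, $G$ is bounded, and
$G(x,v)=G(x,u)\Gamma(x,u,v)$ for $x\in H$ and $u,v\in\CU$. The map
$\Gamma:H\times\CU^2\to\CL(E)$ and its Fr\'echet derivative in $x$ are bounded and
norm continuous, and $\Gamma(x,u,u)=I$.
\end{itemize}
Such a factor exists if $G$ does not depend on $u$. It also exists if
$G(x,u)=G_0(x)\Gamma_0(u)$ with $\Gamma_0$ and $\Gamma_0^{-1}$ bounded and norm
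continuous.

\begin{thm}\label{thm:global}
Let (H1)--(H6) hold, let $\CU\subset U$ be any nonempty set, and let $u^\star$ be
optimal. Let $(Q,q)$ be given by Theorem \ref{thm:SMP}(i). Then for each $v\in\CU$
and almost every $(t,\omega)$, with $\Gamma=\Gamma(X_t,u_t^\star,v)$,
\begin{align*}
\EE^\QQ\Big[&\qv{Q_t,F(X_t,v)-F(X_t,u^\star_t)}
+\tfrac12\qv{q_{1,t},G(X_t,u^\star_t)(\Gamma\Gamma^*-I)}\\
&+L(X_t,v)-L(X_t,u^\star_t)\,\Big|\,\CF^Y_t\Big]\ge0 .
\end{align*}
\end{thm}

\section{Integration by parts for the adjoint processes}\label{sec:ibp}
Throughout this section the control is fixed and all sensors are smooth.

\subsection{Duality}
For $f,g\in\BL$ with values in $H$ and $\CL_2(E,H)$, let $\xi$ solve
\begin{equation}\label{lin}
d\xi=(A\xi+F_x\xi+f)\,dt+(G_x\xi+g)\,dW,\qquad\xi_0=0 .
\end{equation}
It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
d\qv{Q,\xi}={}&\big[\qv{Q,f}+\qv{q_1,g}-\qv{L_x,\xi}-\qv{\nabla h\,\xi,c_2}\big]dt\\
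&+\qv{q_1^*\xi+(G_x\xi+g)^*Q,dW}+\qv{q_2^*\xi,dB}.
\end{aligned}
\end{equation}
Consequently
\begin{equation}\label{dual}
\EE^\QQ\Big[\qv{\nabla\Phi,\xi_T}+\int_0^T\big(\qv{L_x,\xi}
+\qv{\nabla h\,\xi,c_2}\big)dt\Big]
=\EE^\QQ\int_0^T\big(\qv{Q,f}+\qv{q_1,g}\big)dt .
\end{equation}

This recovers the smooth case of Theorem \ref{thm:SMP}(ii), due to \cite{BCQ}.
Indeed, put $w=v-u$ and differentiate \eqref{sde} and \eqref{C} along $u+\tau w$.
The derivative of $J$ is the left side of \eqref{dual}, with $f=F_uw$ and $g=G_uw$,
plus $\EE^\QQ\int_0^T\qv{L_u,w}dt$. This expression is continuous in $\tau$, and
\eqref{dual} turns it into \eqref{grad}.

\subsection{Shifts and rotations of the noise}
A \emph{perturbation} is a progressive pair $(k,O)$, with $k_t\in E$ and $O_t$ a
bounded skew-adjoint operator on $E$, such that $k,Gk,GO\in\BL$. Its
\emph{response} $\xi$ is the solution of \eqref{lin} with $f=Gk$ and $g=GO$. Put
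\[
S_t=\int_0^t\qv{k,dW},\qquad N=(\qv{Q,e_1},\dots,\qv{Q,e_m}).
\]

\begin{lem}\label{lem:ibp}
We have $c_1=G^*Q$, and hence $N_j=\qv{c_1,r_j}$. Let $\eta'$ be a second smooth
sensor, and mark its objects by primes. Then for every perturbation, every $j$ and
every $s\in[0,T]$,
\begin{equation}\label{ibp}
\begin{aligned}
&\EE\int_s^TN'_j\qv{\nabla\eta(Z)\Sigma\xi,c_2}\,dt\\
&\qquad=\EE\int_s^T\Big[\big(N_j'S-\qv{q'_1r_j,\xi}\big)\qv{\eta(Z),c_2}
-N_j'\qv{q_2\eta(Z),\xi}\Big]dt .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Replace $(k,O)$ by $(k1_{|k|\le n},O1_{\|O\|\le n})$. The corresponding $\xi$ and
$S$ converge in $\BS$, so we may assume that $k$ and $O$ are bounded.

\emph{Step 1: the transformed system.} For $|\e|\le1$ put
\[
dW^\e=e^{\e O}(dW+\e k\,dt),\qquad
\mathcal E^\e_t=\exp\Big(-\e S_t-\frac{\e^2}2\int_0^t|k|^2ds\Big).
\]
By the theorems of Girsanov and L\'evy, the law of $(X_0,W^\e,Y)$ under
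$\mathcal E^\e_T\PP$ is the law of $(X_0,W,Y)$ under $\PP$. For a functional $\Psi$
of $(X_0,W,Y)$, let $\Psi^\e$ be the same functional of $(X_0,W^\e,Y)$. Then
\begin{equation}\label{law}
\EE[\mathcal E^\e_T\Psi^\e]=\EE\Psi,\qquad
\|\Psi^\e\|_{L^p}\le K_p\|\Psi\|_{L^{2p}} .
\end{equation}
Approximate $Q$ in $L^{2p}(dt\times d\PP)$ by bounded Lipschitz cylinder
functionals. The second relation in \eqref{law} then shows that $Q^\e\to Q$ in
$L^p(dt\times d\PP)$ for all $p$.

The control and the coefficients are functionals of $Y$, so they are unchanged.
Hence $X^\e$ solves \eqref{sde} driven by $W^\e$, and $(X^\e-X)/\e\to\xi$ in $\BS$.
With $\hat c^\e_1=e^{-\e O}c_1^\e$,
\[
dC^\e=-\big[L(X^\e,u)+\qv{h(X^\e),c_2^\e}-\e\qv{\hat c_1^\e,k}\big]dt
+\qv{\hat c_1^\e,dW}+\qv{c_2^\e,dY},
\]
and $C^\e_T=\Phi(X^\e_T)$. Thus $(C^\e,\hat c^\e_1,c^\e_2)$ is differentiable at
$\e=0$ in $\BS\times\BL\times\BL$. Its derivative $(\dot C,z_1,z_2)$ solves
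\[
d\dot C=\big[\qv{c_1,k}-\qv{L_x,\xi}-\qv{\nabla h\,\xi,c_2}\big]dt
+\qv{z_1,dW}+\qv{z_2,dB},\qquad \dot C_T=\qv{\nabla\Phi,\xi_T}.
\]
Moreover $\dot C_0=0$, because $C_0$ is a function of $X_0$.

\emph{Step 2: identification of the derivatives.} The process $\qv{Q,\xi}-\dot C$
vanishes at times $0$ and $T$. By \eqref{ito}, its drift under $\QQ$ is
\[
\qv{G^*Q-c_1,k}+\qv{q_1,GO}.
\]
This drift therefore has zero integral against $dt\times d\QQ$. The same is true
for $(1_{\mathcal D}k,1_{\mathcal D}O)$ and every progressive set $\mathcal D$, so
the drift vanishes almost everywhere. Taking $O=0$ and $k$ constant gives
$c_1=G^*Q$.

It also follows that $\dot C=\qv{Q,\xi}$. Comparing martingale parts yields
\[
z_2=q_2^*\xi,\qquad z_1=q_1^*\xi+(G_x\xi)^*Q-Oc_1 .
\]
So the derivative of $c_1^\e=e^{\e O}\hat c^\e_1$ is $q_1^*\xi+(G_x\xi)^*Q$. Next,
with the unperturbed $r_j$,
\[
N_j^\e-N_j=\qv{G(X,u)^*(Q^\e-Q),r_j}
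=\qv{c_1^\e-c_1-[G(X^\e,u)-G(X,u)]^*Q^\e,r_j}.
\]
Since $Q^\e\to Q$, we obtain $(N^\e_j-N_j)/\e\to\qv{q_1r_j,\xi}$ in $\BL$. The same
holds for $N_j'$.

\emph{Step 3: conclusion.} Let $\Psi_t=N'_j\qv{\eta(Z),c_2}$. By \eqref{law},
$\EE\int_s^T\mathcal E^\e_t\Psi^\e_t\,dt$ does not depend on $\e$. Two of its factors
are differentiable in $\BL$, and the other two are differentiable in $\BS$.
Differentiating at $\e=0$ gives \eqref{ibp}.
\end{proof}

\subsection{A symmetric positive response}

\begin{lem}\label{lem:theta}
There are perturbations $(k^j,O^j)$, $j=1,\dots,m$, independent of $\eta$, with the
following properties. The matrix $\Theta^{ij}=\qv{\xi^j,\sigma_i}$ of their
responses is symmetric, and
\[
\Theta_t\ge\tfrac12t^{3/4}I,\qquad
d\Theta^{ij}=\dot\theta\,\delta_{ij}\,dt+\qv{\Lambda^{ij},dW},\qquad
\dot\theta\ge0,\qquad|\Lambda|\le K|\xi| ,
\]
where $\xi=(\xi^1,\dots,\xi^m)$. Every moment of
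$\Xi=1+\sup_t(t^{-3/8}|\xi_t|+\sum_j|S^j_t|)$ is bounded uniformly in the control.
\end{lem}

\begin{proof}
\emph{Step 1: rotations give symmetry.} For $\xi\in H^m$ put
$y^{ij}=(G_x\xi^j)^*\sigma_i\in E$. We seek skew-adjoint $O^j$, linear in $\xi$, such
that
\begin{equation}\label{Lam}
\Lambda^{ij}:=(G_x\xi^j+GO^j)^*\sigma_i=y^{ij}+(O^j)^*g_i
\end{equation}
is symmetric in $(i,j)$ and $|\Lambda|+|GO^j|\le K|\xi|$. If $m=1$, or if $\Sigma G$
does not depend on $x$, take $O^j=0$.

Otherwise $G$ is bounded, and we use the formula for Christoffel symbols. Set
\[
a^j_{il}=\qv{y^{ij},g_l}+\qv{y^{lj},g_i},\qquad
\Lambda^{ij}=\frac12\sum_l\big(a^j_{il}+a^i_{jl}-a^l_{ij}\big)r_l .
\]
Then $\Lambda^{ij}=\Lambda^{ji}$ and
$\qv{\Lambda^{ij},g_l}+\qv{\Lambda^{lj},g_i}=a^j_{il}$. So, with
$b^{ij}=\Lambda^{ij}-y^{ij}$, the numbers $\qv{b^{ij},g_l}$ are antisymmetric in
$(i,l)$. Hence the operator
\[
(O^j)^*z=\sum_i\big(\qv{r_i,z}b^{ij}-\qv{b^{ij},z}r_i\big)
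+\sum_{i,l}\qv{b^{ij},g_l}\qv{r_l,z}r_i
\]
is skew-adjoint. It maps $g_i$ to $b^{ij}$, which is \eqref{Lam}. The bound holds
because $G$ and the $r_i$ are bounded.

\emph{Step 2: a drift gives positivity.} Given a continuous $H^m$-valued process
$\xi\in\BS$, put $\CM^{ij}_t=\int_0^t\qv{\Lambda^{ij},dW}$ and
\[
[\CM]_t^4=\int_0^t\!\!\int_0^s\frac{|\CM_s-\CM_a|^4}{(s-a)^{5/2}}\,da\,ds,\qquad
\theta_t=\big(t^3+\kappa[\CM]_t^4\big)^{1/4},\qquad\Theta=\theta I+\CM .
\]
The Garsia--Rodemich--Rumsey inequality \cite{GRR} gives
$|\CM_t|^4\le Kt^{1/2}[\CM]_t^4$. Fix $\kappa$ so large that $|\CM_t|\le\theta_t/2$.
Then $\Theta_t\ge\frac12t^{3/4}I$, and $\theta$ is adapted, nondecreasing and
absolutely continuous.

For $a<s\le t$, the Burkholder and H\"older inequalities give
\[
\|\CM_s-\CM_a\|_{L^p}\le K(s-a)^{1/2-1/p}\Big(\int_0^t\EE|\xi|^p\Big)^{1/p}.
\]
If $p>8$, then $4(\frac12-\frac1p)-\frac52>-1$, so Minkowski's inequality yields
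$\EE[\CM]_t^p\le K\int_0^t\EE|\xi_s|^pds$. The map $\xi\mapsto\CM$ is linear, and for
two inputs $|\theta_t-\tilde\theta_t|\le\kappa^{1/4}[\CM-\tilde\CM]_t$. Therefore
\begin{equation}\label{lip}
\EE\sup_{s\le t}|\Theta_s-\tilde\Theta_s|^p\le K\int_0^t\EE|\xi_s-\tilde\xi_s|^pds .
\end{equation}

\emph{Step 3: a fixed point.} Let $\zeta^j_0=0$ and
\[
d\zeta^j=\Pi\Big(A\zeta^j+\sum_i\Theta^{ij}Ae_i+F_x\xi^j\Big)dt
+\Pi(G_x\xi^j+GO^j)\,dW .
\]
Then $\Sigma\zeta^j=0$. Define $\mathcal T(\xi)^j=\zeta^j+\sum_i\Theta^{ij}e_i$. By the
linear estimate for $\zeta^j$, inequality \eqref{lip} also holds with $\mathcal T(\xi)$
in place of $\Theta$. Moreover $\EE\sup_{s\le t}|\mathcal T(0)_s|^p\le Kt^{3p/4}$.
Picard iteration gives a fixed point $\xi\in\BS$, with $\|\xi\|_V\in\BL$. Gronwall's
lemma gives
\begin{equation}\label{small}
\EE\sup_{s\le t}|\xi_s|^p\le Kt^{3p/4}.
\end{equation}
Clearly $\qv{\xi^j,\sigma_i}=\Theta^{ij}$. By \eqref{Lam}, $\xi^j$ solves \eqref{lin}
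with $g=GO^j$ and $f=Gk^j$, where
\[
k^j=\dot\theta\,r_j-\sum_i\qv{A\xi^j+F_x\xi^j,\sigma_i}r_i .
\]

\emph{Step 4: moments.} We have $\theta_t^3\ge t^{9/4}$ and
\[
4\theta_t^3\dot\theta_t=3t^2+\kappa\int_0^t|\CM_t-\CM_a|^4(t-a)^{-5/2}da .
\]
By \eqref{small}, $\|\CM_t-\CM_a\|_{L^{4p}}\le Kt^{3/4}(t-a)^{1/2}$. Hence
$\|\dot\theta_t\|_{L^p}\le Kt^{-1/4}$, which is square integrable in $t$. So $k^j$ and
$Gk^j$ are bounded in $\BL$, and $S^j$ is bounded in $\BS$. Finally, summing
\eqref{small} over dyadic time intervals bounds the moments of
$\sup_tt^{-3/8}|\xi_t|$. None of these constants depends on the control.
\end{proof}

\section{Removing the smoothness of the sensor}\label{sec:proof}
\subsection{Estimates that do not involve $\nabla\eta$}
For a smooth sensor, write $Q=\bar Q+\Sigma^*N$ and $q=\bar q+\Sigma^*\nu$, where
$\bar Q=\Pi^*Q$ and $\bar q=\Pi^*q$. Then \eqref{Q} splits into
\begin{align}
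dN&=-[b+\nabla\eta(Z)^*c_2]\,dt+\nu_1dW+\nu_2dY,\label{N}\\
d\bar Q&=-\big[\Pi^*(A^*\bar Q+F_x^*\bar Q+G_x^*\bar q_1)+\bar q_2h+\bar f\,\big]dt
+\bar q_1dW+\bar q_2dY,\label{Qbar}
\end{align}
where
\begin{align*}
b_j&=\qv{A^*Q+F_x^*Q+G_x^*q_1+q_2h+L_x+\nabla h_0^*c_2,e_j},\\
\bar f&=\Pi^*\big[(A^*+F_x^*)\Sigma^*N+G_x^*(\Sigma^*\nu_1)+L_x+\nabla h_0^*c_2\big].
\end{align*}
Equation \eqref{Qbar} does not contain $\nabla\eta$. We use the norm $\|\cdot\|_*$ also
for $(N,\nu)$, with the Euclidean norm in place of $\|\cdot\|_V$.

\begin{lem}\label{lem:energy}
Let $\eta,\eta'$ be smooth and bounded by $K_0$, and put
\[
\Delta=|c_1-c_1'|+|\qv{\eta(Z),c_2}-\qv{\eta'(Z),c_2'}| .
\]
Then
\[
\|(Q,q)\|_*\le K,\qquad\|(N-N',\nu-\nu')\|_*^2\le K\|\Delta\|_{4,2}.
\]
The constant $K$ depends on the sensors only through $K_0$, and is uniform on bounded
families of controls.
\end{lem}

\begin{proof}
Let $\delta$ denote an unprimed quantity minus the primed one. Set
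\[
\CW_t=1+|\gamma_t|+|X_t|+|u_t|+|c_t|+|c_t'|+\|Q_t\|_V+\|Q'_t\|_V
+t^{3/8}(|q_t|+|q'_t|).
\]
Lemmas \ref{lem:ibp} and \ref{lem:theta} give
\begin{equation}\label{bds}
|\delta N|\le K\min(\Delta,\CW),\qquad
|\Theta|+|\Lambda|+|\xi|\le K\Xi t^{3/8},\qquad
t^{3/8}(|\delta b|+|\delta q|)\le K\CW .
\end{equation}
Since $\Theta$ is symmetric, the drift of $\qv{\delta N,\Theta\,\delta N}$ under $\PP$ is
\begin{align*}
&\dot\theta|\delta N|^2+\sum_{i,j}\Theta^{ij}\qv{\delta\nu^i,\delta\nu^j}
+2\sum_{i,j}\delta N_i\qv{\Lambda^{ij},\delta\nu_1^j}\\
&\qquad-2\qv{\Theta\,\delta N,\delta b}
-2\qv{\Theta\,\delta N,\delta(\nabla\eta(Z)^*c_2)},
\end{align*}
where $\nu^i$ is the $i$th row of $\nu$. The integrands of the martingale part are in
$\BL$.

The first term is nonnegative, and the second is at least
$\frac12t^{3/4}|\delta\nu|^2$. By \eqref{bds}, the next two are bounded by
$K\Xi\Delta\CW$. For the last term, note that
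$\Theta\,\delta N=\sum_j\delta N_j\Sigma\xi^j$. Apply \eqref{ibp} to the perturbation
$(k^j,O^j)$ and to each of the four ordered pairs of sensors. This gives
\begin{align*}
&\EE\int_s^T\qv{\Theta\,\delta N,\delta(\nabla\eta(Z)^*c_2)}\,dt\\
&\quad=\sum_j\EE\int_s^T\Big[\big(\delta N_jS^j-\qv{\delta q_1r_j,\xi^j}\big)\,
\delta\qv{\eta(Z),c_2}-\delta N_j\qv{\delta(q_2\eta(Z)),\xi^j}\Big]dt .
\end{align*}
By \eqref{bds}, this integrand is also bounded by $K\Xi\Delta\CW$, and so is
$|\delta N|^2$. Integrate over $[s,T]$, take the supremum over $s$, and use H\"older's
inequality:
\begin{equation}\label{key}
\|(\delta N,\delta\nu)\|_*^2\le K\EE\qv{\delta N_T,\Theta_T\delta N_T}
+K\|\Xi\|_{L^4}\|\Delta\|_{4,2}\|\CW\|_{2,2}.
\end{equation}

The same computation applies with all primed quantities replaced by zero. In that case
the terminal term and $\|\Delta\|_{4,2}$ are bounded, so
\[
\|(N,\nu)\|_*^2\le K(1+\|(Q,q)\|_*).
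\]
On the other hand,
\begin{equation}\label{L1}
\Big(\int_0^T|\nu|\,dt\Big)^2\le4T^{1/4}\int_0^Tt^{3/4}|\nu|^2dt .
\end{equation}
The linear estimate for \eqref{Qbar} therefore gives
$\|(Q,q)\|_*\le K(1+\|(N,\nu)\|_*)$. These two inequalities prove the first assertion.
For two sensors we now have $\|\CW\|_{2,2}\le K$ and $\delta N_T=0$, so \eqref{key}
proves the second.
\end{proof}

\subsection{Passage to the limit}

\begin{lem}\label{lem:conv}
Let $(\eta_n)$ be a regularization. Uniformly on bounded families of controls,
$\eta_n(Z)\to\eta(Z)$ and $c^n\to c$ in $\BL$, $M^n_T\to M_T$ in every $L^p$, and
$J^n\to J$. Uniformly on each segment $\{u+\tau(v-u):0\le\tau\le1\}\subset\CU_{ad}$,
\begin{equation}\label{prod}
\qv{\eta_n(Z),c_2^n}\to\qv{\eta(Z),c_2}\quad\text{in }\BL .
\end{equation}
\end{lem}

\begin{proof}
We use Krylov's estimate \cite[Lemma 4.2]{Kry20}. It states that an It\^o process $Z$ in
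$\rr^m$, with drift $\beta$ and $d\qv{Z}=a\,dt$, satisfies
\[
\EE\int_0^T(\det a)^{1/m}f(Z)\,dt\le
K_m\Big[\Big(\EE\int_0^T|\beta|dt\Big)^2+\EE\int_0^T\operatorname{tr}a\,dt\Big]^{1/2}
\|f\|_{L^m(\rr^m)}
\]
for Borel $f\ge0$. For $m=1$ this follows from Tanaka's formula. In our case
$\beta_i=\qv{AX+F,\sigma_i}$, and $a=\Sigma GG^*\Sigma^*\ge\lambda_0I$ by (H5). The
bracket is bounded on bounded families of controls, and so is $\EE\sup_t|Z_t|^2$. Apply
the estimate to $|\eta_n-\eta|$ restricted to a large ball. It follows that
$\eta_n(Z)\to\eta(Z)$ in measure, uniformly. By boundedness, the convergence holds in
$\BL$. This also gives the convergence of $M^n_T$.

The difference $C^n-C$ solves a linear equation with bounded coefficients and free term
$\qv{\eta_n(Z)-\eta(Z),c_2}$. This term tends to zero in $L^p(\Omega;L^1(0,T))$,
uniformly. Hence $c^n\to c$ and $J^n\to J$, uniformly.

On a segment, each $c^n$ is continuous in $\tau$ with values in $\BL$. So is the uniform
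limit $c$, whose range is therefore compact. Multipliers that are uniformly bounded and
tend to zero in measure converge to zero uniformly on compact subsets of $\BL$. This
proves \eqref{prod}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SMP}]
(i) By Lemmas \ref{lem:energy} and \ref{lem:conv}, $(N^n,\nu^n)$ converges in
$\|\cdot\|_*$ to some $(N,\nu)$, uniformly on segments. By \eqref{L1}, the free terms
$\bar f^n$ converge to $\bar f$ in
\[
L^2(\Omega;L^2(0,T;V'))+L^2(\Omega;L^1(0,T;H)).
\]
Let $(\bar Q,\bar q)$ solve \eqref{Qbar} with this $\bar f$, the Borel sensor $h$, and
terminal value $\Pi^*\nabla\Phi(X_T)$. Then $\bar Q^n-\bar Q$ solves \eqref{Qbar} with
sensor $h^n$, terminal value zero, and free term
\[
\bar f^n-\bar f+\bar q_2\big(\eta_n(Z)-\eta(Z)\big).
\]
The last summand tends to zero in $L^2(dt\times d\PP)$ by dominated convergence. Thus
$(Q^n,q^n)$ converges in $\|\cdot\|_*$ to $(\bar Q+\Sigma^*N,\bar q+\Sigma^*\nu)$.

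Interlacing two regularizations shows that the limit is unique. The bound, applied to
mollifications, and the identity $c_1=G^*Q$ pass to the limit. On $[t,T]$ with $t>0$,
every term in the integrated form of \eqref{N}, other than
$\int_t^T\nabla\eta_n(Z)^*c^n_2\,ds$, converges in $L^2(\Omega)$. So this term converges
as well, and \eqref{Q} holds as stated.

(ii) Put $w=v-u$ and $j_n(\tau)=J^n(u+\tau w)$. Each $j_n$ is $C^1$, and $j_n$ converges
uniformly to $J(u+\tau w)$. We show that $j_n'$ converges uniformly. Along $u+\tau w$,
let $\zeta_0=0$ and
\[
d\zeta=\Pi(A\zeta+F_x\zeta+F_uw)\,dt+\Pi(G_x\zeta+G_uw)\,dW,
\]
and set
\[
\alpha=\Sigma(A\zeta+F_x\zeta+F_uw),\qquad\beta=\Sigma(G_x\zeta+G_uw).
\]
These processes do not depend on $n$. Uniformly in $\tau$, $\zeta$ is bounded in $\BS$,
$\alpha$ is bounded in $\BL$, and $\sup_t\EE|\beta_t|^p$ is bounded.

The process $\zeta$ solves \eqref{lin} with $f=F_uw-\sum_i\alpha_ie_i$ and
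$g=G_uw-\sum_ie_i\otimes\beta_i$. Since $\Sigma\zeta=0$, the derivative of $\eta_n$ drops
out of \eqref{dual}. Combining \eqref{dual} with the smooth case of \eqref{grad}, we get
\begin{align*}
j_n'(\tau)=\EE\Big[M^n_T\Big(\qv{\nabla\Phi,\zeta_T}+\int_0^T\big(&\qv{L_x,\zeta}
+\qv{L_u,w}+\qv{\nabla h_0\,\zeta,c^n_2}\\
&+\qv{N^n,\alpha}+\qv{\nu^n_1,\beta}\big)dt\Big)\Big].
\end{align*}
The quantities $M^n_T$, $c^n$ and $(N^n,\nu^n)$ converge uniformly in $\tau$. For the last
term we use
\[
\EE\int_0^TM^n_T|\nu_1||\beta|\,dt\le
\Big(\EE\int_0^Tt^{3/4}|\nu_1|^2dt\Big)^{1/2}
\Big(\int_0^Tt^{-3/4}\EE|M^n_T\beta_t|^2dt\Big)^{1/2},
\]
and the same inequality for differences. Hence $j_n'$ converges uniformly, and
$J(u+\tau w)$ is $C^1$ with derivative $\lim j_n'$. By (i) and the same weighted
inequality,
\[
j_n'(0)=\EE\Big[M^n_T\int_0^T\qv{\nabla_u\CH^n,w}dt\Big]\longrightarrow
\EE^\QQ\int_0^T\qv{\nabla_u\CH,w}dt .
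\]
Conditioning on $\CF^Y_t$ gives \eqref{grad}.

(iii) At $u^\star$, the derivative \eqref{grad} is nonnegative. Take the control equal to
$v\in\CU$ on an arbitrary $\CF^Y$-progressive set and to $u^\star$ elsewhere. Then let $v$
range over a countable dense subset of $\CU$.
\end{proof}

\section{Nonconvex control domains}\label{sec:global}
Assume (H6). Put $D=\Gamma\Gamma^*-I$, and fix $\rho_0\in(0,1]$ with
$\rho_0\sup\|D\|\le1/4$. Let $u,v\in\CU_{ad}$ with $v-u$ bounded. For
$0\le\rho\le\rho_0$ define
\begin{align*}
F^\rho(x)&=(1-\rho)F(x,u_t)+\rho F(x,v_t),\\
L^\rho(x)&=(1-\rho)L(x,u_t)+\rho L(x,v_t),\\
G^\rho(x)&=G(x,u_t)\big(I+\rho D(x,u_t,v_t)\big)^{1/2}.
\end{align*}
The square root is given by its power series. We have
\begin{equation}\label{cov}
G^\rho(G^\rho)^*=(1-\rho)GG^*(x,u_t)+\rho\,GG^*(x,v_t).
\end{equation}
Regard $\rho\in[0,\rho_0]$ as the control, and extend the coefficients to $\rho\in\rr$ by
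composing with a smooth cutoff that is the identity on $[0,\rho_0]$. This \emph{mixed
system} satisfies Assumption \ref{ass}, with $\CF^Y$-progressive coefficients. Condition
(H5) follows from \eqref{cov}. Denote its cost at the constant control $\rho$ by $J_\rho$.

The next lemma is a version of the classical chattering argument.

\begin{lem}\label{lem:chat}
$J_\rho\ge\inf_{\CU_{ad}}J$.
\end{lem}

\begin{proof}
Let $\mathcal A$ be the bounded family of admissible $\tilde u$ with
\[
\sup_t\EE|\tilde u_t|^p\le\sup_t\EE|u_t|^p+\sup_t\EE|v_t|^p\qquad\text{for all }p\ge1 .
\]
We prove $J_\rho\ge\inf_{\mathcal A}J$. By Lemma \ref{lem:conv}, both sides are continuous
along a regularization, so we may assume that $\eta$ is smooth.

There are deterministic partitions along which $(u,v)$, frozen at left endpoints,
converges to $(u,v)$ in measure. This is Doob's approximation; see
\cite[Section 3.2]{Kry80}. The cost $J_\rho$ is continuous under this approximation. So we
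may also assume that $u$ and $v$ are step processes on a common partition, keeping the
original family $\mathcal A$.

Refine the partition to $\{t_i\}$ with mesh $\delta$. Let $u^\delta\in\mathcal A$ equal $v$
on the first fraction $\rho$ of each cell and $u$ on the rest. For both the system
controlled by $u^\delta$ and the mixed system, form the scheme
\[
\hat X_{i+1}=e^{(t_{i+1}-t_i)A}\Big(\hat X_i+\int_{t_i}^{t_{i+1}}F_t(\hat X_i)\,dt
+\int_{t_i}^{t_{i+1}}G_t(\hat X_i)\,dW_t\Big),\qquad\hat X_0=X_0,
\]
where $F_t,G_t$ are the respective coefficients. By (H1) the semigroup is analytic, so
$\|e^{(t+\delta')A}-e^{tA}\|\le K\min(1,\delta/t)$ for $0\le\delta'\le\delta$. The mild
formulation and Gronwall's lemma give, for both systems,
\[
\max_i\sup_{t_i\le t\le t_{i+1}}\EE|\hat X_i-X_t|^2\to0\qquad(\delta\to0),
\]
with all moments bounded. Replacing $X$ by the piecewise constant scheme in $M_T$, $L$ and
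$\Phi$ therefore changes each cost by $o(1)$.

Given $Y$, the two schemes are Markov chains with Gaussian transitions. Their means agree,
and their covariances agree by \eqref{cov}. So $(\hat X,Y)$ has the same law in both cases.
The two discretized costs are expectations of the same function of $(\hat X,Y)$. Hence
$J(u^\delta)\to J_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Take $u=u^\star$. At $\rho=0$ the mixed system has the same state, cost and adjoint
processes as $u^\star$. By Lemma \ref{lem:chat}, $J_\rho\ge J_0$. Theorem
\ref{thm:SMP}(ii), applied to the mixed system, gives
\begin{align*}
\EE^\QQ\int_0^T\Big[&\qv{Q,F(X,v_t)-F(X,u_t^\star)}
+\tfrac12\qv{q_1,G(X,u^\star_t)D(X,u^\star_t,v_t)}\\
&+L(X,v_t)-L(X,u_t^\star)\Big]dt\ge0 .
\end{align*}
The integrand vanishes where $v_t=u_t^\star$. Let $v_t$ equal a given point of $\CU$ on an
arbitrary $\CF^Y$-progressive subset of $\{|u^\star|\le n\}$, and $u^\star_t$ elsewhere.
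Since $n$ is arbitrary, the theorem follows.
\end{proof}

\section{A counterexample without ellipticity}\label{sec:ex}

\begin{exm}\label{ex}
Fix $\alpha\in(0,1)$. Let $T=d=1$, $V=H=U=\rr^2$ and $\CU=[-1,1]^2$. Take $A=0$, $G=0$,
$\Phi=0$ and
\[
F(x,u)=(u_1,0),\qquad L(x,u)=(u_2-x_2)^2,\qquad X_0=(0,\chi),
\]
where $\chi=\pm1$ with equal probabilities. The sensor is
\[
h(x)=f(x_1)\max(-1,\min(x_2,1)),\qquad f(z)^2=1-\min(|z|^\alpha,\tfrac12),\quad f>0 .
\]
It is bounded and $\alpha$-H\"older continuous, and (H1)--(H4) hold with $\Sigma=I$. We show
that $u^\star=(0,\tanh Y)$ is optimal and that $J$ has derivative $+\infty$ there in an
admissible direction. Thus \eqref{grad} holds for no integrable $\nabla_u\CH$.

For an admissible control, the first coordinate $X^1$ is $\CF^Y$-adapted. Put
$I_t=\int_0^tf(X^1)\,dY$ and $a_t=\int_0^tf(X^1)^2ds\le t$. Then $M_t=e^{\chi I_t-a_t/2}$, so
\[
\EE\big[M_t(u_{2,t}-\chi)^2\,\big|\,\CF^Y_t\big]\ge e^{-a_t/2}\sech I_t ,
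\]
with equality when $u_{2,t}=\tanh I_t$. Write $I_t=\beta_{a_t}$ for a Brownian motion
$\beta$, for whose filtration $a_t$ is a stopping time. The process
$\psi_s=e^{-s/2}\sech\beta_s$ has drift $-e^{-s/2}\sech^3\beta_s$. So it is a
supermartingale, and $\mu(s)=\EE\psi_s$ satisfies $\mu'\le-c_0<0$ on $[0,1]$. By optional
stopping,
\[
J(u)\ge\int_0^1\EE\psi_{a_t}\,dt\ge\int_0^1\mu(t)\,dt=J(u^\star).
\]

Now take the control $u^\star+\tau(1,0)$ with $0<\tau^\alpha\le\frac12$. Then
$a_t=t-\tau^\alpha t^{1+\alpha}/(1+\alpha)$ is deterministic, and therefore
\[
J\big(u^\star+\tau(1,0)\big)-J(u^\star)\ge\frac{c_0\,\tau^\alpha}{(1+\alpha)(2+\alpha)} .
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ proves the claim.
\end{exm}

\section{Concluding remarks}
Under (H5), the maximum principle and the gradient formula of \cite{BCQ} hold for bounded
Borel sensors of finitely many averages. Theorem \ref{thm:SMP} also shows that gradients
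computed with a smoothed sensor converge to the true gradient, although the coefficients of
the smoothed adjoint equations need not stay bounded.

We have not treated correlated noise, controlled sensors or space-time white noise, which
\cite{CQY,QYCZ} cover for smooth sensors. We do not know whether ellipticity of
$\Sigma GG^*\Sigma^*$ alone can replace (H5), or whether a principle with a second-order
adjoint holds for Borel sensors without (H6).

\begin{thebibliography}{99}
\bibitem{BCQ} F. Bao, Y. Cao and H. Qian, Numerical approximations for partially observed
optimal control of stochastic partial differential equations, arXiv:2504.00381.
\bibitem{Ben83} A. Bensoussan, Stochastic maximum principle for distributed parameter
systems, \emph{J. Franklin Inst.} 315 (1983).
\bibitem{Ben83b} A. Bensoussan, Maximum principle and dynamic programming approaches of the
optimal control of partially observed diffusions, \emph{Stochastics} 9 (1983).
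\bibitem{Bis81} J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under
general H\"ormander's conditions, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981).
\bibitem{CQY} Y. Cao, H. Qian and G. Yin, Optimal control of stochastic partial differential
equations with partial observations: stochastic maximum principles and numerical
approximation, arXiv:2504.14431.
\bibitem{DTW} J. Dai, S. Tang and B. Wu, Interior gradient and Hessian estimates for the
Dirichlet problem of semi-linear degenerate elliptic systems: a probabilistic approach,
arXiv:1807.11769.
\bibitem{Dri92} B. K. Driver, A Cameron--Martin type quasi-invariance theorem for Brownian
motion on a compact Riemannian manifold, \emph{J. Funct. Anal.} 110 (1992).
\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic differential
equations in finance, \emph{Math. Finance} 7 (1997).
\bibitem{FT02} M. Fuhrman and G. Tessitore, Nonlinear Kolmogorov equations in infinite
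dimensional spaces: the backward stochastic differential equations approach and
applications to optimal control, \emph{Ann. Probab.} 30 (2002).
\bibitem{GRR} A. M. Garsia, E. Rodemich and H. Rumsey, A real variable lemma and the
continuity of paths of some Gaussian processes, \emph{Indiana Univ. Math. J.} 20 (1970).
\bibitem{Kry80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{Kry04} N. V. Krylov, Quasiderivatives and interior smoothness of harmonic functions
associated with degenerate diffusion processes, \emph{Electron. J. Probab.} 9 (2004).
\bibitem{Kry20} N. V. Krylov, On time inhomogeneous stochastic It\^o equations with drift in
$L_{d+1}$, \emph{Ukrainian Math. J.} 72; arXiv:2005.08831.
\bibitem{LT95} X. Li and S. Tang, General necessary conditions for partially observed optimal
stochastic controls, \emph{J. Appl. Probab.} 32 (1995).
\bibitem{LR15} W. Liu and M. R\"ockner, \emph{Stochastic Partial Differential Equations: An
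Introduction}, Springer, 2015.
\bibitem{MT} O. Menoukeu-Pamen and L. Tangpi, Maximum principle for stochastic control of SDEs
with measurable drifts, arXiv:2101.06205.
\bibitem{QYCZ} H. Qian, G. Yin, Y. Cao and G. Zhang, Maximum principles for partially observed
controls of forward SPDEs and backward SDEs with jumps, arXiv:2603.01188.
\bibitem{Tan98} S. Tang, The maximum principle for partially observed optimal control of
stochastic differential equations, \emph{SIAM J. Control Optim.} 36 (1998).
\bibitem{WY} Z. Wu and Z. Yang, A general maximum principle for partially observed stochastic
evolution control systems, \emph{ESAIM Control Optim. Calc. Var.} 32 (2026), article 15.
\bibitem{Zho93} X. Y. Zhou, On the necessary conditions of optimal controls for stochastic
partial differential equations, \emph{SIAM J. Control Optim.} 31 (1993).
\end{thebibliography}
\end{document}
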